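# Sharp error bounds and limit laws for the deterministic equivalent of random feature regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Defilippis, Loureiro and Misiakiewicz approximate the test error of random feature ridge regression by a deterministic formula, with relative error $\tilde O(n^{-1/2}+p^{-1/2})$ for $n$ samples and $p$ features. They assume that a ratio $\mathsf C_\beta$ measuring the smoothness of the target is bounded, and expect that this assumption can be removed. We show that it cannot. Away from the interpolation thresholds, the best possible relative error of any deterministic formula is $n^{-1/2}+\min(1,\sqrt{\mathsf C_\beta/p})$ in the worst case. For every spectrum and target, we identify the missing error term and prove an upper bound, with a matching lower bound for Gaussian weights. We also find the limiting law of the resulting fluctuations. For a geometric spectrum the test error need not concentrate at all. Under power laws, at the smallest width with which ridge regression attains its optimal rate, it satisfies a central limit theorem on a scale polynomially larger than $n^{-1/2}+p^{-1/2}$.

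## 1 Introduction

Exact learning curves rest on self-averaging: the test error of a large random model is close to a number that depends only on population quantities. A standard setting for such results is ridge regression over the random feature class of Rahimi and Recht (2007),
$$\hat f(x)=\frac1{\sqrt p}\sum_{j\le p}a_j\varphi(x,w_j),\qquad w_j\sim_{\rm iid}\mu_w .$$
Defilippis, Loureiro and Misiakiewicz (2024), henceforth DLM, proved a dimension-free approximation of its test error $\mathcal R$ by a formula $\mathsf R$ predicted by Simon et al. (2023). In typical settings their bound reads
$$|\mathcal R-\mathsf R|\le\tilde O(\mathcal E)\,\mathsf R,\qquad \mathcal E:=n^{-1/2}+p^{-1/2}.\tag{1}$$

Besides a concentration property of the features, they assume that two spectral ratios are bounded (their Assumption 3.2). One of these, $\mathsf C_\beta$, involves the target. DLM regard the assumption as removable and the rate (1) as optimal. However, $\mathsf C_\beta$ diverges for power-law targets with source exponent $r>1/2$, the range in which their feature count improves on earlier work. This paper determines what happens without the assumption. Its contributions are:

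1. We find an explicit scale $\mathsf S$ such that $|\mathcal R-\mathsf R|=O(\mathcal E\mathsf R+\mathsf S)$ in probability, for every spectrum and target. For Gaussian weights, whenever $\mathsf S$ is the dominant term, no deterministic number approximates $\mathcal R$ to better than order $\mathsf S$ (Theorem 3.1). In the worst case, boundedness of $\mathsf C_\beta$ can therefore be relaxed to $\mathsf C_\beta=o(p)$ and no further (Corollary 3.3).

2. We give a random equivalent that captures these fluctuations. For any fixed feature map with DLM's concentration property, its limiting law is that of an explicit Gaussian quadratic form (Theorem 3.2). For a geometric spectrum, $\mathcal R/\mathsf R$ can converge to a non-degenerate weighted sum of chi-square variables (Corollary 3.4).

3. Under source and capacity conditions, we find the region in which (1) fails and prove a central limit theorem there (Theorem 4.1). For $r>1/2$ the region contains DLM's optimal choice of width and regularization (Corollary 4.2).

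**Further related works —** Dimension-free equivalents were proved by Cheng and Montanari (2024) for ridge regression, by Misiakiewicz and Saeed (2024) for kernel regression, and by Cheng (2026) for spectral filters. Wu et al. (2026) extend DLM's result to weak-to-strong training. They keep the ratio assumption for the multiplicative bound, and describe it as satisfied under source and capacity conditions.

The contribution of feature sampling to the *mean* test error is well understood. See Atanasov et al. (2024), and Kim (2026) for expansions at fixed design and regularization. We study the fluctuations of that contribution. For linear regression in the proportional regime, Li et al. (2021) prove a central limit theorem for the risk, and Han and Xu (2023) describe the estimator by a Gaussian sequence model. Wen et al. (2025) study failures of Gaussian equivalence. The effect here is different, since it occurs for Gaussian features.

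Our proofs use DLM's order of conditioning, the interpolating martingale of Cheng and Montanari, and the barrier method of Batson et al. (2012), as adapted to random vectors by Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018).

## 2 Setting

Let $\varphi(x,w)=\sum_{k\le d}\xi_k\psi_k(x)\phi_k(w)$, where $d\le\infty$, $\xi_k>0$, and $(\psi_k)$, $(\phi_k)$ are orthonormal in $L_2(\mu_x)$, $L_2(\mu_w)$. The matrix $\Sigma=\operatorname{diag}(\xi_k^2)$ has finite trace. We observe
$$y_i=f_\star(x_i)+\varepsilon_i,\qquad f_\star=\sum_k\beta_k\psi_k,\qquad 0\ne\beta\in\ell_2,$$
for $i\le n$. The inputs are i.i.d. with law $\mu_x$, and the noises are independent and centred with variance $\sigma^2$. The coefficients minimize $\sum_i(y_i-\hat f(x_i))^2+\lambda\sum_ja_j^2$, with $\lambda>0$.

Write $\psi=(\psi_k)_k$ and $\phi=(\phi_k)_k$. Let $G$ have rows $\psi(x_i)^\top$, and set
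$$\hat C=\frac1p\sum_{j\le p}\phi(w_j)\phi(w_j)^\top,\qquad K=\Sigma^{1/2}\hat C\,\Sigma^{1/2}.$$
The coefficients of $\hat f$ in the system $(\psi_k)$, and its excess risk, are
$$\hat\beta=KG^\top(GKG^\top+\lambda)^{-1}y,\qquad \mathcal R=\mathbb E_\varepsilon|\hat\beta-\beta|^2,$$
where $|\cdot|$ is the Euclidean norm. As in DLM, the risk is averaged over the noise and remains random through the inputs and weights.

## 3 Accuracy of the deterministic equivalent

We keep DLM's concentration property, their Assumption 3.1, in whitened form.

**Assumption 1 (Concentration).** For $g\in\{\psi(x),\phi(w)\}$ and every non-zero p.s.d. matrix $B$ with finitely many non-zero entries,
$$\mathbb P\big(|g^\top Bg-\operatorname{Tr}B|\ge t\|B\|_F\big)\le\mathsf C_xe^{-t/\mathsf C_x}\qquad(t>0).$$

**Definition 1 (Deterministic equivalent).** Put $H=\Sigma(\Sigma+\nu_2)^{-1}$ and $d_j=\operatorname{Tr}H^j$. Here $\nu_2$ is the unique solution with $d_1<n\wedge p$ of
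$$\nu_2(1-d_1/n)(1-d_1/p)=\lambda/n,\tag{2}$$
and $\nu_1:=\nu_2(1-d_1/p)$. Define
$$\Gamma=H(I-H),\qquad\theta=(I-H)\beta,\qquad a=\operatorname{Tr}\Gamma=d_1-d_2,\qquad b=\langle\beta,\Gamma\beta\rangle,$$
$$n\Upsilon=d_2+\frac{a^2}{p-d_2}=d_1-a\,\frac{p-d_1}{p-d_2},\qquad \mathsf R=\frac{|\theta|^2+ab/(p-d_2)+\sigma^2\Upsilon}{1-\Upsilon}.\tag{3}$$

This is DLM's Definition 1, rearranged. The two ratios that they assume bounded are $d_1/d_2$ and
$$\mathsf C_\beta:=\frac{\langle\beta,(\Sigma+\nu_2)^{-1}\beta\rangle}{\nu_2\langle\beta,(\Sigma+\nu_2)^{-2}\beta\rangle}=1+\frac b{|\theta|^2}.$$
We assume neither bound. We only keep the denominators in (3) away from zero.

**Assumption 2 (Distance from the thresholds).** For some $\delta\in(0,1)$, $\Upsilon\le1-\delta$ and $d_2\le(1-\delta)p$.

For example, this holds whenever $d_1\le(1-\delta)(n\wedge p)$.

**Main result —** The missing error term is the standard deviation of a Gaussian quadratic form.

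**Definition 2 (Fluctuation scale).** For a sequence $h$ of independent standard Gaussians, let
$$\mathcal Q_G=\big|\theta+\sqrt{b/p}\;\Gamma^{1/2}h\big|^2-|\theta|^2-\frac{ab}p,\qquad \mathsf S^2=\operatorname{Var}\mathcal Q_G=\frac{4b}p\langle\theta,\Gamma\theta\rangle+\frac{2b^2}{p^2}\operatorname{Tr}\Gamma^2 .$$

We write $Z=O_*(z)$ if $\mathbb P(|Z|>tz)\le C_D(t^{-D}+(n\wedge p)^{-D})$ for all $t,D\ge1$, where $C_D$ depends only on $D,\mathsf C_x,\delta$.

**Theorem 3.1 (Accuracy of the equivalent).** *Suppose Assumptions 1 and 2 hold.*

*(a) We have $\mathcal R-\mathsf R=O_*(\mathcal E\mathsf R+\mathsf S)$.*

*(b) There are $c,C_0>0$, depending only on $\mathsf C_x,\delta$, such that if the $\phi_k(w)$ are independent standard Gaussians and $\mathsf S\ge C_0\mathcal E\mathsf R$, then*
$$\inf_{t\in\mathbb R}\ \mathbb P\big(|\mathcal R-t|\ge c\,\mathsf S\big)\ge c .$$

**Theorem 3.2 (Random equivalent and limit law).** *Suppose Assumptions 1 and 2 hold.*

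*(a) Let $\mathcal Q=|\theta-\Gamma^{1/2}(\hat C-I)\Gamma^{1/2}\beta|^2-|\theta|^2-ab/p$. Then*
$$\mathcal R=\mathsf R+\frac{\mathcal Q}{1-\Upsilon}+O_*\big(\mathcal E\mathsf R+\sqrt{d_2/p}\;\mathsf S\big).$$

*(b) Fix $\delta$, the feature map, and a target with $|\Sigma^{-1/2}\beta|<\infty$. Along any sequence $(n,p,\lambda)$ with $\nu_2\to0$, $d_2/p\to0$ and $\mathcal E\mathsf R/\mathsf S\to0$,*
$$\sup_t\big|\mathbb P\big((1-\Upsilon)(\mathcal R-\mathsf R)\le t\big)-\mathbb P(\mathcal Q_G\le t)\big|\to0 .$$

We comment on these statements.

(a) Since $\Gamma\preceq I/4$, we have $\mathsf S^2\le b\mathsf R/p$. Using $b\le\mathsf C_\beta\mathsf R$, or else bounding $\Gamma$ by its operator norm in Definition 2, gives
$$\frac{\mathsf S^2}{\mathsf R^2}\le\min\Big\{\frac{\mathsf C_\beta}p,\ \frac{2\|\Gamma\|_{\rm op}}{a}\Big\}\le2 .\tag{4}$$
For bounded $\mathsf C_\beta$ we recover (1), without logarithms and without a lower bound on $\lambda$. We do not track the dependence on $\delta$.

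(b) Let the weights be Gaussian, with $\mathsf C_x,\delta$ fixed and $n,p\to\infty$. Then $\mathcal R/\mathsf R\to1$ in probability *if and only if* $\mathsf S/\mathsf R\to0$. When this fails, no other deterministic normalization works either.

(c) Sampling the features adds to the predictor an error with covariance about $(b/p)\Gamma$. The matrix $\Gamma$ is largest on eigenvalues near $\nu_2$. For a smooth target this error can be a constant fraction of the risk. Its squared norm then averages over those eigenvalues only, and there may be far fewer than $p$ of them.

**Particular limits —** The first corollary gives the optimal dependence on $\mathsf C_\beta$.

**Corollary 3.3 (Worst case).** *Let $\mathsf C\ge2$ and $\mathcal E_{\mathsf C}=n^{-1/2}+\min(1,\sqrt{\mathsf C/p})$. Under Assumptions 1 and 2, $\mathsf C_\beta\le\mathsf C$ implies $\mathcal R/\mathsf R=1+O_*(\mathcal E_{\mathsf C})$.*

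*Conversely, for all $n,p$ above an absolute constant, there is a finite-rank model with Gaussian $\psi,\phi$, $\delta=1/2$, $d_1/d_2\le3$ and $\mathsf C_\beta\le\mathsf C$ such that*
$$\inf_t\mathbb P(|\mathcal R-t|\ge c\,\mathcal E_{\mathsf C}\mathsf R)\ge c,$$
*where $c>0$ is an absolute constant.*

Concentration can also fail for one fixed feature map and one fixed target.

**Corollary 3.4 (Geometric spectrum).** *Take any feature map satisfying Assumption 1 with $\xi_k^2=2^{-k}$. Let $f_\star=\psi_1$ and fix $\sigma\ge0$. For $n=64^j$, $p=n^{1/3}$, $\lambda=\sqrt n$ and $j\to\infty$,*
$$\frac{\mathcal R}{\mathsf R}\ \Rightarrow\ \sum_{i\in\mathbb Z}\pi_ih_i^2,\qquad \pi_i\propto\frac{2^i}{(1+2^i)^2},\qquad\sum_i\pi_i=1 .$$

The limit has mean $1$ and standard deviation about $0.48$. In this example $p\ll n$ and $d_1=O(\log n)\ll p$, so the model is far from both thresholds.

## 4 Scaling laws for the fluctuations

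**Context —** DLM consider the source and capacity conditions
$$\xi_k^2=k^{-\alpha},\qquad\beta_k^2=k^{-1-2\alpha r},\qquad p=\lceil n^q\rceil,\qquad\lambda=n^{1-\ell}.$$
We take $\alpha>1$, $r,q,\ell>0$ and fixed $\sigma$. With $s=1\wedge q\wedge(\ell/\alpha)$, their Theorem 4.1 gives $\mathsf R\asymp n^{-\gamma}$, where
$$\gamma=\min\{\alpha s(2r\wedge2),\ \ q+\alpha s(2r\wedge1)-s,\ \ 1-s\}.$$
The last entry is omitted if $\sigma=0$. We exclude $2r\in\{1,2,3\}$, where logarithmic factors appear.

**Results —** The fluctuations have their own exponent,
$$\gamma_{\mathsf S}=\min\Big\{\frac{q+\alpha s[(2r\wedge1)+(2r\wedge3)]}2,\ \ q+\alpha s(2r\wedge1)-\frac s2\Big\}.$$

**Theorem 4.1 (Fluctuation rates).** *Fix any feature map with this spectrum satisfying Assumption 1, and any $(\ell,q)$ outside the ray $\{q=1,\ \ell>\alpha\}$. Then $\mathsf S\asymp n^{-\gamma_{\mathsf S}}$ and $\mathcal R/\mathsf R\to1$ in probability. Moreover:*

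*(a) If $\gamma_{\mathsf S}-\gamma\ge(1\wedge q)/2$, then $\mathcal R/\mathsf R=1+O_*(\mathcal E)$. This is always the case for $r<1/2$.*

*(b) Otherwise $(\mathcal R-\mathsf R)/\mathsf S\Rightarrow\mathcal N(0,1)$, and (1) fails by a polynomial factor for every deterministic replacement of $\mathsf R$.*

For $r>1/2$, put $\bar r=r\wedge1$. DLM's Corollary 4.2 shows that ridge regression attains its optimal rate with the fewest features at $\ell_\star=\alpha/(2\alpha\bar r+1)$ and $q_\star=1-\ell_\star$.

**Corollary 4.2 (Fluctuations at the optimal point).** *For $r>1/2$, the point $(\ell_\star,q_\star)$ is in case (b), and*
$$\frac{\mathsf S}{\mathsf R}\asymp n^{-\frac1{4\alpha\bar r+2}},\qquad\text{whereas}\qquad\mathcal E\asymp n^{-\frac{1+\alpha(2\bar r-1)}{4\alpha\bar r+2}}.$$

For $\alpha=r=2$, the relative fluctuations have order $n^{-1/10}$, while $\mathcal E\asymp n^{-3/10}$.

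**Relationship to earlier scaling laws —** These results do not contradict DLM's Theorem 3.3, whose constant depends on the bound for $\mathsf C_\beta$. Their Appendix D notes that this ratio grows for $r>1/2$. Our results show that the growth cannot be absorbed into the constant. Their risk exponents remain correct: Theorem 4.1 transfers them to the random risk for all $\ell,q>0$ outside one ray.

# Appendix

## A Background on quadratic forms and martingales

In Appendices A and B, constants $C,c$ depend only on $\mathsf C_x$, $\delta$ and a moment order $D\ge2$. We write $\|Z\|_D$ for the $L^D$ norm of the Euclidean or Frobenius norm of $Z$, and $\|\cdot\|_{\rm tr}$ for the trace norm. The notation $Z=O_L(x)$ means $\|Z\|_D\le C_Dx$ for every $D$. Such bounds multiply, by Hölder's inequality.

Splitting a symmetric matrix into positive and negative parts, Assumption 1 gives, for every $B$,
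$$\|g^\top Bg-\operatorname{Tr}B\|_D\le C\|B\|_F,\qquad\|Bg\|_D\le C\|B\|_F.\tag{5}$$
On symmetric matrices define
$$\mathcal K(B,B')=\operatorname{Cov}(g^\top Bg,g^\top B'g)-\operatorname{Tr}(BB').$$
This bilinear form satisfies $|\mathcal K(B,B')|\le C\|B\|_F\|B'\|_F$, and equals $\operatorname{Tr}(BB')$ for Gaussian $g$. Expanding the square gives, for arbitrary $B,B'$,
$$\mathbb E\|B(gg^\top-I)B'\|_F^2=\|B\|_F^2\|B'\|_F^2+\mathcal K(B^\top B,B'B'^\top).\tag{6}$$

For a filtration indexed by $0\le i\le m$, let $\mathbb E_i$ denote conditional expectation and $\Delta Z_i=Z_i-Z_{i-1}$. For an increment $Y$ at step $i$, put
$$[Y]_D=m\|\mathbb E_{i-1}Y\|_D+\sqrt m\,\|Y\|_D .$$
We drop the subscript when a bound holds for every $D$.

**Lemma A.1.** *An adapted sequence in a Hilbert space satisfies*
$$\|Z_i-Z_0\|_D^2\le\frac Cm\sum_{j\le i}[\Delta Z_j]_D^2 .$$
*In particular, if $\|Z_0\|_D\le x$ and $[\Delta Z_i]_D\le C(\|Z_{i-1}\|_D+x)$ for all $i$, then $\max_i\|Z_i\|_D\le C'x$.*

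*Proof.* Bound the sum of conditional means by the triangle and Cauchy–Schwarz inequalities. For the martingale differences $Y_j$, Burkholder's (1988) inequality and Minkowski's inequality give
$$\Big\|\sum Y_j\Big\|_D^2\le C\Big\|\sum|Y_j|^2\Big\|_{D/2}\le C\sum\|Y_j\|_D^2.$$
The second claim follows from the discrete Gronwall inequality. ∎

We also use the inequality of Carbery and Wright (2001): a non-zero polynomial $Q$ of degree at most two in independent standard Gaussians satisfies $\mathbb P(|Q|\le t\|Q\|_2)\le C\sqrt t$, with $C$ absolute.

## B Proof of the main theorems

### B.1 Preliminaries

In Theorems 3.1 and 3.2(a) we may assume $d<\infty$. Indeed, truncation to finitely many coordinates preserves Assumption 1. As the truncation is removed at fixed $n,p,\lambda$, the deterministic quantities converge, and $\mathcal R,\mathcal Q$ converge in probability. Bounds independent of $d$ thus pass to the limit. We may also assume that $n,p$ exceed a large constant. For Theorem 3.1(b), this follows from (4) by taking $C_0$ large.

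The same construction will be applied to the inputs and to the weights. In Sections B.1, B.2 and B.8, let $g_1,\dots,g_m$ be i.i.d. isotropic vectors satisfying (5). Let $0\prec H\prec I$ be any matrix with
$$\kappa:=m-d_1>0,\qquad d_2\le(1-\delta)m,\qquad\text{where }d_j=\operatorname{Tr}H^j.$$
Set $A=(H^{-1}-I)^{1/2}$ and $\vartheta=\sqrt{(1+d_2)/m}$. Following Cheng and Montanari, consider
$$M_i^\circ=\Big(A^2+1-\frac im+\frac1\kappa\sum_{j\le i}g_jg_j^\top\Big)^{-1},\qquad\gamma_i=\Big(1-\frac{id_2}{m^2}\Big)^{-1}\in[1,1/\delta].$$
Then $M_0^\circ=H$, and
$$\Delta\gamma_i=\frac{\gamma_i\gamma_{i-1}d_2}{m^2},\qquad\sum_{i\le m}\frac{\gamma_i\gamma_{i-1}}{m^2}=\frac1{m-d_2}.\tag{7}$$

**Lemma B.1.** *With probability at least $1-Ce^{-cm}$, we have $\max_{i\le m}\|M_i^\circ\|_{\rm op}\le8/\delta$.*

The proof is in Section B.8.

We work with a stopped version of this process, starting from $M_0=H$. At step $i$, write $M=M_{i-1}$ and $g=g_i$, and define
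$$J=(I-M/m)^{-1},\qquad N=\kappa+g^\top MJg,\qquad\omega=\min(m/N,2),$$
$$\Theta=\omega Jgg^\top J-J,\qquad T_i=I-M\Theta/m,\qquad M_i=T_iM=M-M\Theta M/m .$$
Let $\tau$ be the first step at which $N<m/2$, $\|M_i\|_{\rm op}>8/\delta$ or $\operatorname{Tr}M_i>2m$, with $\tau=\infty$ if there is none. By the Sherman–Morrison formula, on $\{i\le\tau,\ N\ge m/2\}$,
$$M_i=M_i^\circ,\qquad M_ig/\kappa=\omega MJg/m.\tag{8}$$

After $\tau$, all sequences are frozen, including $\gamma_i$. Formulas for increments are understood on $\{i\le\tau\}$, and unindexed state variables are evaluated at time $i-1$. On this event,
$$\|M\|_{\rm op}\le C,\qquad\|M\|_F^2\le Cm,\qquad\|J-I\|_{\rm op}\le C/m .$$

Put $\varrho=(1+\|M\|_F+|\operatorname{Tr}M-d_1|)/m\le C$. Write $Y\lesssim x$ if $(\mathbb E_{i-1}|Y|^D)^{1/D}\le C_Dx$ for all $D$. The identity
$$N-m=(g^\top MJg-\operatorname{Tr}MJ)+\operatorname{Tr}(M^2J)/m+(\operatorname{Tr}M-d_1)\tag{9}$$
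gives $|\omega-1|\le2|N-m|/m\lesssim\varrho$. Split $\Theta=\Theta^0+\Theta^1$, where
$$\Theta^0=gg^\top-I,\qquad\Theta^1=(\omega-1)Jgg^\top J+(Jgg^\top J-gg^\top)-(J-I).$$
For predictable $B,B'$, equations (5) and (6) yield
$$\begin{aligned}\|B\Theta^0B'\|_F&\lesssim\|B\|_F\|B'\|_F,&|\operatorname{Tr}B\Theta^0|&\lesssim\|B\|_F,\\ \|B\Theta^1B'\|_F&\lesssim\varrho\|B\|_F\|B'\|_F,\qquad&|\operatorname{Tr}B\Theta^1|&\lesssim\varrho\|B\|_{\rm tr},\end{aligned}\tag{10}$$
$$\mathbb E_{i-1}\|B\Theta B'\|_F^2=(1+O(\varrho))\|B\|_F^2\|B'\|_F^2+\mathcal K(B^\top B,B'B'^\top).\tag{11}$$
The last bound in (10) uses the singular value decomposition of $B$. Since $\mathbb E_{i-1}\Theta^0=0$, we also have $\|\mathbb E_{i-1}\Theta\|_{\rm op}\le C\varrho$.

### B.2 Functionals of the interpolation

For a deterministic $V_0\succeq0$, define
$$V_i=T_iV_{i-1}T_i^\top+\frac{\sigma^2\omega^2}{m^2}MJgg^\top JM,\qquad z_i=\operatorname{Tr}V_i,\qquad\bar z=z_0+\frac{\sigma^2d_2}m .$$

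**Lemma B.2.** *We have $\|M_i\|_F=O_L(\sqrt{d_2})$, $\varrho=O_L(\vartheta/\sqrt m)$ and $\mathbb P(\tau\le m)\le C_Dm^{-D}$. Moreover,*
$$z_i=\gamma_i(z_0+\sigma^2)-\sigma^2+O_L(\bar z/\sqrt m).\tag{12}$$

*Proof.* **Step 1: Orders of magnitude.** The sequence $s_i=\operatorname{Tr}M_i^2$ is the special case $V_0=H^2$, $\sigma=0$ of $z_i$. In general,
$$\Delta z=-\frac2m\operatorname{Tr}(VM\Theta)+\frac{\|M\Theta V^{1/2}\|_F^2+\sigma^2\omega^2|MJg|^2}{m^2}.$$
By (10), (11) and $\|M^2\|_F\le Cm\varrho$,
$$|\Delta z|\lesssim\frac{z+\sigma^2s/m}m,\qquad\mathbb E_{i-1}\Delta z=\frac{s(z+\sigma^2)}{m^2}+O\Big(\varrho\,\frac{z+\sigma^2s/m}m\Big).\tag{13}$$
Lemma A.1 gives first $s_i=O_L(d_2)$, and then $z_i=O_L(\bar z)$.

**Step 2: The trace and the stopping time.** By (10), $|\Delta\operatorname{Tr}M|=|\operatorname{Tr}(M^2\Theta)|/m\lesssim\varrho$. Hence
$$[\Delta\operatorname{Tr}M]_D\le C\big(1+\sqrt{d_2}+\|\operatorname{Tr}M-d_1\|_D\big).$$
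It follows that $\operatorname{Tr}M_i-d_1=O_L(1+\sqrt{d_2})$, which bounds $\varrho$. Markov's inequality for this difference and for $N-m$, a union bound, and Lemma B.1 give the bound on $\mathbb P(\tau\le m)$.

**Step 3: The error.** Let $e_i=z_i+\sigma^2-\gamma_i(z_0+\sigma^2)$. By (7) and (13), $\Delta e=O_L(\bar z/m)$ and
$$\mathbb E_{i-1}\Delta e=\frac{s}{m^2}\,e_{i-1}+\frac{(s-\gamma_id_2)\gamma_{i-1}(z_0+\sigma^2)}{m^2}+O_L(\bar z\,m^{-3/2}).$$
When $z=s$, we have $s-\gamma_id_2=e_{i-1}+O(d_2/m)$, so Lemma A.1 gives $e_i=O_L(d_2/\sqrt m)$. In the general case, the second term is therefore $O_L(\bar z\,m^{-3/2})$. Another application of Lemma A.1 proves (12). ∎

**Lemma B.3.** *Let $B,B'$ be predictable, with $\|B\|_F=O_L(x)$ and $\|B'\|_F=O_L(x')$. Then, with $\eta=\vartheta$,*
$$[B\Theta^0B'/m]\le\frac{Cxx'}{\sqrt m},\qquad[B\Theta^1B'/m]\le\frac{C\eta\,xx'}{\sqrt m}.$$
*For Gaussian $g$ one can take $\eta=m^{-1/2}$. If $\|B\|_{\rm tr}=O_L(x)$, then $[\operatorname{Tr}(B\Theta)/m]\le Cx/\sqrt m$.*

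*Proof.* The general claims follow from (10) and Lemma B.2. For Gaussian $g$, it suffices to show that $\|\mathbb E_{i-1}\Theta\|_{\rm op}=O_L(1/m)$.

We have $|\omega-1+(N-m)/m|\le2(N-m)^2/m^2$, and $\mathbb E[(g^\top Bg-\operatorname{Tr}B)gg^\top]=2B$ for symmetric $B$. Writing $t=|\operatorname{Tr}M-d_1|\le2m$, equation (9) gives
$$\|\mathbb E_{i-1}\Theta\|_{\rm op}\le C\big((1+t)/m+\varrho^2\big)\le C(1+t)/m .$$
Together with $|\Delta\operatorname{Tr}M|\lesssim\varrho$, this implies $[\Delta\operatorname{Tr}M]_D\le C(1+\|t\|_D)$. Thus $t=O_L(1)$ by Lemma A.1. ∎

**Lemma B.4.** *For deterministic $B,B'$, we have $\|M_iB\|_F^2=\big(\gamma_i+O_L(m^{-1/2})\big)\|HB\|_F^2$ and*
$$\|B^\top(M_i^2-\gamma_iH^2)B'\|_F+\|B^\top(M_i-H)B'\|_F=O_L\big(\|HB\|_F\|HB'\|_F/\sqrt m\big).$$

*Proof.* The first claim is (12) with $V_i=M_iBB^\top M_i$ and $\sigma=0$. For single columns $B,B'$, normalized so that $|HB|=|HB'|=1$, polarization gives the bound for $M_i^2$. Summing squares over pairs of columns and applying Minkowski's inequality gives it in general. Finally, apply Lemmas B.3 and A.1 to $\Delta(B^\top MB')=-(MB)^\top\Theta(MB')/m$. ∎

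### B.3 Reduction to one functional of the weights

Apply the construction with $m=p$, $g_j=\phi(w_j)$, and $H$ from Definition 1. Then $A^2=\nu_2\Sigma^{-1}$, $AH=\Gamma^{1/2}$ and $\kappa=p\nu_1/\nu_2$. Define
$$P_i=AM_iA,\qquad U_i=M_iA^2M_i,\qquad X_i=P_i\beta,\qquad v_i=M_iA\beta,\qquad u_i=M_iAX_i .$$
Their initial values are $I-H$, $\Gamma$, $\theta$, $\Gamma^{1/2}\beta$ and $\Gamma^{1/2}\theta$. On $\{\tau=\infty\}$ we have $P_p=\nu_1(K+\nu_1)^{-1}$. Since $\|U_i\|_F=\|AM_i^2A\|_F$, Lemma B.4 gives
$$\operatorname{Tr}U_i=\gamma_ia+O_L\Big(\frac a{\sqrt m}\Big),\quad|v_i|^2=\gamma_ib+O_L\Big(\frac b{\sqrt m}\Big),\quad\|U_i\|_F=\gamma_i\|\Gamma\|_F+O_L\Big(\frac a{\sqrt m}\Big).\tag{14}$$
Set $f=\|\Gamma\|_F+a/\sqrt m$, so that $\|U_i\|_F=O_L(f)$.

**Proposition B.5.** *We have*
$$\mathcal R=\frac{|X_p|^2+\sigma^2\Upsilon}{1-\Upsilon}\,\big(1+O_*(\mathcal E)\big).$$

*Proof.* Write $\hat d_j(\nu)=\operatorname{Tr}K^j(K+\nu)^{-j}$ and $\hat b(\nu)=|\nu(K+\nu)^{-1}\beta|^2$.

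**Step 1: Traces of $K$.** Let $Y_i=I-P_i$, so that $Y_0=H$ and $\Delta Y=AM\Theta MA/m$. Put $\bar y=\sqrt{d_2}+a/\sqrt m$, and note that $f\le\bar y$ and $\bar y^2\le2n\Upsilon$. Lemmas B.3 and A.1 give $\operatorname{Tr}Y_i=d_1+O_L(a/\sqrt m)$ and $\|Y_i\|_F=O_L(\bar y)$. Next,
$$\Delta\|Y\|_F^2=\frac2m\operatorname{Tr}(MAYAM\,\Theta)+\frac1{m^2}\|AM\Theta MA\|_F^2 .$$
Hölder's inequality for Schatten norms gives $\|MAYAM\|_{\rm tr}\le\|U\|_F\|Y\|_F$. By Lemma B.3, (11) and (14),
$$\Big[\Delta\|Y\|_F^2-\frac{\gamma_i\gamma_{i-1}a^2}{m^2}\Big]\le C\Big(\frac{f\bar y}{\sqrt m}+\frac{a^2}{m^{3/2}}+\frac{f^2}m\Big)\le\frac{C\bar y^2}{\sqrt m}.$$
Using Lemma A.1 and (7), we conclude that
$$\hat d_1(\nu_1)=d_1+O_*(a/\sqrt p),\qquad\hat d_2(\nu_1)=n\Upsilon\big(1+O_*(p^{-1/2})\big).$$

**Step 2: The random fixed point.** Let $\tilde\nu$ solve $F(\tilde\nu)=n$, where $F(\nu)=\lambda/\nu+\hat d_1(\nu)$. Observe that
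$$-\nu F'(\nu)=F(\nu)-\hat d_2(\nu)=\lambda/\nu+\nu\operatorname{Tr}K(K+\nu)^{-2}.$$
Each of $-\nu F'$, $\hat d_2$ and $\hat b$ changes by a factor at most $e^{2|t|}$ when $\nu$ is multiplied by $e^t$.

By (2), Step 1 and $a\le n$, we have $F(\nu_1)=n(1+O_*(p^{-1/2}))$. Also $-\nu_1F'(\nu_1)\ge\delta n/2$ outside an event of probability $C_Dp^{-D}$. Outside that event,
$$|F(\nu_1e^t)-F(\nu_1)|\ge\delta n(1-e^{-2|t|})/4.$$
Hence $\log(\tilde\nu/\nu_1)=O_*(p^{-1/2})$. Replacing $\nu_1$ by $\tilde\nu$ thus changes $\hat d_2$ and $\hat b$ by factors $1+O_*(p^{-1/2})$. In particular, $\hat d_2(\tilde\nu)\le(1-\delta/2)n$ with probability at least $1-C_Dp^{-D}$.

**Step 3: The inputs.** Condition on such a $K$. We may assume that it is invertible, by considering $K+tI$ and letting $t\downarrow0$. In this step only, apply the construction with $m=n$, $g_i=\psi(x_i)$ and $H=K(K+\tilde\nu)^{-1}$, so that $\kappa=\lambda/\tilde\nu$. Then
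$$\hat\beta=M_n^\circ G^\top y/\kappa,\qquad\beta-\mathbb E_\varepsilon\hat\beta=M_n^\circ A^2\beta .$$
Take $V_0=HA^2\beta\beta^\top A^2H$. By (8), on $\{\tau=\infty\}$,
$$V_n=M_n^\circ\big(A^2\beta\beta^\top A^2+\sigma^2\kappa^{-2}G^\top G\big)M_n^\circ,$$
and its trace is $\mathcal R$. Equation (12) now gives
$$\mathcal R=\frac{\hat b(\tilde\nu)+\sigma^2\hat d_2(\tilde\nu)/n}{1-\hat d_2(\tilde\nu)/n}\big(1+O_*(n^{-1/2})\big).$$
Substituting Steps 1 and 2 finishes the proof. ∎

### B.4 Upper bound: proof of Theorem 3.1(a)

We return to the process driven by the weights, with $m=p$. Define
$$\bar u=|u_0|+f\sqrt{b/m},\qquad\mathsf T=\bar u\sqrt{b/m},\qquad\mathsf e=ab/m^{3/2}.$$
Definition 2, (3) and (4) show that
$$\mathsf e\le\mathsf R/\sqrt m,\qquad\mathsf S/2\le\mathsf T\le\mathsf S+\mathsf e\le C\mathsf R.\tag{15}$$

**Step 1: The vector $u_i$.** Since $\Delta X=-AM\Theta v/m$, we have $u_i=T_i(u-U\Theta v/m)$. Therefore
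$$\Delta u=-\frac1mM\Theta u-\frac1mU\Theta v+\frac1{m^2}M\Theta U\Theta v .$$
The first term has $[\,\cdot\,]_D\le C\|u\|_D$, because $\|M\mathbb E_{i-1}\Theta\|_{\rm op}\le C$ and $\|M\|_F\le C\sqrt m$. The second has $[\,\cdot\,]\le Cf\sqrt{b/m}$ by Lemma B.3.

For the third term, factor $U=U^{1/2}U^{1/2}$ and use (10) to get $|B\Theta U\Theta v|\lesssim\|B\|_F\operatorname{Tr}(U)|v|$. Taking $B=M$ bounds its size. Taking $B=e^\top M$, for unit vectors $e$, bounds its conditional mean. Together these give $[\,\cdot\,]\le Ca\sqrt b/m$.

Lemma A.1 yields $u_i=O_L(\bar u)$. By Lemma B.3 we then have
$$\Big[\Delta u+\frac1mU\Theta^0v+\frac1mM\Theta^0u\Big]\le C\Big(\eta\bar u+\frac{a\sqrt b}m\Big).\tag{16}$$

**Step 2: The centred bias.** Let
$$\mathcal B_i=|X_i|^2-|\theta|^2-ab\sum_{j\le i\wedge\tau}\frac{\gamma_j\gamma_{j-1}}{m^2}.$$
Its increment is
$$\Delta\mathcal B=-\frac2mu^\top\Theta v+\frac{|AM\Theta v|^2-\gamma_i\gamma_{i-1}ab}{m^2}.$$
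By (10), (11) and (14), the last numerator is $O_L(ab)$ and has conditional mean $\mathcal K(U,vv^\top)+O_L(ab/\sqrt m)$. Hence
$$\Big[\Delta\mathcal B+\frac2mu^\top\Theta^0v-\frac{\mathcal K(U,vv^\top)}{m^2}\Big]\le C(\eta\mathsf T+\mathsf e).\tag{17}$$
The two explicit terms in (17) have $[\,\cdot\,]\le C\mathsf T$, since $\mathcal K(U,vv^\top)=O_L(fb)$. Thus $\mathcal B_m=O_L(\mathsf T)$. Proposition B.5, (7) and (15) give
$$\mathcal R=\mathsf R+\frac{\mathcal B_m}{1-\Upsilon}+O_*(\mathcal E\mathsf R),\tag{18}$$
and the claim follows. ∎

### B.5 Lower bound: proof of Theorem 3.1(b)

Here $g$ is Gaussian and $\eta=m^{-1/2}$.

**Step 1: The bias is close to a martingale.** We have $\mathcal K(U,vv^\top)=v^\top Uv=|AM^2A\beta|^2$. By Lemma B.4,
$$AM_i^2A\beta=\gamma_i\Gamma\beta+O_L(\sqrt{ab/m}).$$
Since $|\Gamma\beta|\le|\theta|$, it follows that $\mathcal K(U,vv^\top)=O_L(\mathsf R)$. So (17) gives
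$$\mathcal B_m=\Xi+O_L(\mathsf R/\sqrt m),\qquad\Xi:=-\frac2m\sum_{i\le m\wedge\tau}u_{i-1}^\top\Theta_i^0v_{i-1}.\tag{19}$$
The variable $\Xi$ is centred, and $\|\Xi\|_4\le C\mathsf T$.

Put $\Omega^2=m^{-1}\sum_{i<m}\mathbb E|u_i|^2$. By (6), $\mathbb E_{i-1}(u^\top\Theta^0v)^2\ge|u|^2|v|^2$. Using (14) and $\mathbf 1_{i\le\tau}=1+O_L(m^{-1/2})$, we obtain
$$\mathbb E\,\Xi^2\ge\frac{4b}m\Big(\Omega^2-\frac{C\bar u^2}{\sqrt m}\Big).\tag{20}$$

**Step 2: A lower bound on $\Omega$.** Let $\mathsf r=\bar u/\sqrt m+a\sqrt b/m$. Taking expectations in (16) and summing gives $|\mathbb Eu_i-u_0|\le C\mathsf r$. Hence $|u_0|\le\Omega+C\mathsf r$.

Next consider the martingale $W_i=m^{-1}\sum_{j\le i\wedge\tau}U_{j-1}\Theta_j^0v_{j-1}$. By (6), $\mathbb E_{j-1}|U\Theta^0v|^2\ge\|U\|_F^2|v|^2$. Thus (14) implies
$$\|W_i\|_2\ge\sqrt{b/(2m)}\,\|\Gamma\|_F-C\mathsf r\qquad(i\ge m/2).$$
On the other hand, (16) gives $[\Delta(u+W)]_2\le C(\|u\|_2+\mathsf r)$. Lemma A.1 then yields
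$$\|u_i-u_0+W_i\|_2\le C(\Omega+\mathsf r).$$
Some $i\in[m/2,m)$ satisfies $\|u_i\|_2\le2\Omega$. Comparing the last two displays at that index, and using the bound on $|u_0|$, gives $\bar u\le C(\Omega+\mathsf r)$.

By (15) and the hypothesis,
$$\mathsf r\sqrt{b/m}=\mathsf T/\sqrt m+\mathsf e\le C\mathcal E\mathsf R\le C\mathsf T/C_0.$$
So $\mathsf r\le C\bar u/C_0$, and $\Omega\ge c\bar u$ when $C_0$ is large.

**Step 3: Anti-concentration.** By (4), $\mathcal E\le\sqrt2/C_0$. Hence (20) gives $\mathbb E\,\Xi^2\ge c\mathsf T^2$ for large $C_0$. For every $t$,
$$\mathbb E(\Xi-t)^2\ge c\mathsf T^2+t^2,\qquad\mathbb E(\Xi-t)^4\le C(\mathsf T^4+t^4).$$
The Paley–Zygmund inequality gives $\inf_t\mathbb P(|\Xi-t|\ge c_1\mathsf S)\ge c_1$, with $c_1$ independent of $C_0$. By (18) and (19),
$$\mathbb P\Big(\Big|\mathcal R-\mathsf R-\frac\Xi{1-\Upsilon}\Big|>\frac{c_1\mathsf S}2\Big)\le\frac C{C_0}.$$
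This is at most $c_1/2$ for large $C_0$, which proves the claim. ∎

### B.6 Random equivalent: proof of Theorem 3.2(a)

Here $\eta=\vartheta$. We first show that
$$|v_i-v_0|=O_L(\vartheta\sqrt b),\qquad\|U_i-\Gamma\|_F=O_L(\vartheta\|\Gamma\|_F+a/\sqrt m).\tag{21}$$
The first bound is Lemma B.4 with $B=I$ and $B'=A\beta$. For the second, write $M_iA=\Gamma^{1/2}+Z$. The same lemma gives
$$\|Z\Gamma^{1/2}\|_F=O_L(\vartheta\|\Gamma\|_F),\qquad\|\Gamma^{1/2}Z\|_F+\|AM_i^2A-\gamma_i\Gamma\|_F=O_L(a/\sqrt m).$$
The bound follows from $\gamma_i-1\le C\vartheta$, from $\|ZZ^\top\|_F=\|Z^\top Z\|_F$, and from the identities
$$Z^\top Z=AM_i^2A-\Gamma-\Gamma^{1/2}Z-Z^\top\Gamma^{1/2},\qquad U_i-\Gamma=Z\Gamma^{1/2}+\Gamma^{1/2}Z^\top+ZZ^\top.$$

Define the following sequences, also stopped at $\tau$:
$$X_i'=\theta-\frac1m\sum_{j\le i}\Gamma^{1/2}\Theta_j^0v_0,\qquad u_i'=\Gamma^{1/2}X_i',\qquad\mathcal Q_i=|X_i'|^2-|\theta|^2-\frac{iab}{m^2}.$$
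On $\{\tau=\infty\}$ we have $\mathcal Q_m=\mathcal Q$. Since $\Delta u'=-\Gamma\Theta^0v_0/m$, equations (16) and (21), together with $\|M\|_F=O_L(\vartheta\sqrt m)$, give
$$[\Delta(u-u')]\le C(\vartheta\bar u+a\sqrt b/m).$$
Hence $u_i-u_i'=O_L(\vartheta\bar u+a\sqrt b/m)$. By (6),
$$\Big[\Delta\mathcal Q+\frac2mu'^\top\Theta^0v_0-\frac{\mathcal K(\Gamma,v_0v_0^\top)}{m^2}\Big]\le C\mathsf e .$$
Compare this with (17). Lemma B.3, (21) and the bound on $u-u'$ control the difference of the martingale terms. Bilinearity and (21) control the difference of the $\mathcal K$ terms. The result is $[\Delta(\mathcal B-\mathcal Q)]\le C(\vartheta\mathsf T+\mathsf e)$. Lemma A.1, (15) and (18) finish the proof. ∎

### B.7 Limit law: proof of Theorem 3.2(b)

By (4), $n,p\to\infty$. By part (a), $(1-\Upsilon)(\mathcal R-\mathsf R)=\mathcal Q+o_{\mathbb P}(\mathsf S)$. We compare $\mathcal Q$ with $\mathcal Q_G$. Bounds (5) and (6) extend to $d=\infty$ by truncation.

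**Step 1: Fourth moments act through a compact operator.** By dominated convergence,
$$v_0/\sqrt{\nu_2}=\Sigma^{1/2}(\Sigma+\nu_2)^{-1}\beta\to\Sigma^{-1/2}\beta.$$
Thus $b\asymp\nu_2$, and $\hat v=v_0/\sqrt b$ converges in $\ell_2$.

Let $\Lambda$ be the symmetric Hilbert–Schmidt operator defined by $\operatorname{Tr}(B\Lambda)=\mathcal K(B,\hat v\hat v^\top)$. The feature map is fixed and $\mathcal K$ is bounded, so $\Lambda$ converges in Hilbert–Schmidt norm. By (6),
$$\mathbb E\langle y,\Theta^0\hat v\rangle^2=|y|^2+\langle y,\Lambda y\rangle.\tag{22}$$

For fixed $k$, we have $\Gamma_{kk}=O(\nu_2)$ and $u_{0,k}=O(\nu_2^{3/2})$. Also $\nu_2^2=O(|\theta|^2)=O(\mathsf R)$. Therefore
$$\sqrt{b/p}\,|u_{0,k}|+\frac bp\Gamma_{kk}=O(\mathsf R/\sqrt p)=o(\mathsf S).\tag{23}$$

**Step 2: The diagonal terms.** Put $\zeta_j=-\frac{\sqrt b}p\Gamma^{1/2}\Theta_j^0\hat v$. Then
$$\mathcal Q=L(\zeta)+\Big(\sum_j|\zeta_j|^2-\frac{ab}p\Big),\qquad L(\zeta)=2\sum_j\langle\theta,\zeta_j\rangle+2\sum_{i<j}\langle\zeta_i,\zeta_j\rangle .$$
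The term in parentheses has standard deviation $O(\mathsf e)=o(\mathsf S)$ and mean $(b/p)\operatorname{Tr}(\Gamma\Lambda)$. The operators $b\Gamma/(p\mathsf S)$ are bounded in Hilbert–Schmidt norm and tend weakly to zero by (23). So the mean is also $o(\mathsf S)$.

Let $\zeta_j'=-\frac{\sqrt b}p\Gamma^{1/2}h^{(j)}$, with $h^{(j)}$ independent standard Gaussian sequences. The same expansion shows that $\mathcal Q_G$ has the law of $L(\zeta')+o_{\mathbb P}(\mathsf S)$.

**Step 3: Replacement.** We use Lindeberg's method for multilinear forms, as in Mossel et al. (2010). Set
$$y_j=\frac{\sqrt{b/p}}{\mathsf S}\,\Gamma^{1/2}\Big(\theta+\sum_{i<j}\zeta_i+\sum_{i>j}\zeta_i'\Big).$$
By (5) and Lemma A.1, $\|y_j\|_4\le C$. By (5) and (23), each fixed coordinate of $y_j$ tends to zero in $L^2$, uniformly in $j$. Since $\Lambda$ converges to a compact operator, $\max_j\mathbb E|\langle y_j,\Lambda y_j\rangle|\to0$.

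Replacing $\zeta_j'$ by $\zeta_j$ changes one summand of $L/\mathsf S$ from $-2p^{-1/2}\langle y_j,h^{(j)}\rangle$ to $-2p^{-1/2}\langle y_j,\Theta_j^0\hat v\rangle$. Both are centred given the other variables. For a test function with three bounded derivatives, Taylor's formula and (22) bound the change in expectation by
$$C\big(p^{-1}\mathbb E|\langle y_j,\Lambda y_j\rangle|+p^{-3/2}\big).$$
The sum over $j$ tends to zero. Finally, the Carbery–Wright inequality gives $\sup_t\mathbb P(|\mathcal Q_G-t|\le x\mathsf S)\le C\sqrt x$. We may therefore replace smooth test functions by indicators of half-lines, uniformly in the endpoint. ∎

### B.8 Technical results: proof of Lemma B.1

Let $B_i=A^2+\kappa^{-1}\sum_{j\le i}g_jg_j^\top$. We maintain a shift $t$ such that $W=(B_i+t)^{-1}$ is positive definite and $\operatorname{Tr}W$ never increases. Start from $t=1/2$. Since $(1/x-1/2)^{-1}\le x+x^2$ on $(0,1)$,
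$$\kappa+\operatorname{Tr}W\le m+d_2\le(2-\delta)m .$$
Fix a small $\epsilon>0$. Each step has two parts.

First, if $\|W\|_{\rm op}>\epsilon^4m$, increase $t$ by $1/(\epsilon^4m)$. Afterwards $\|W\|_{\rm op}\le\epsilon^4m$, and the trace has fallen by at least $\epsilon^4m/2$. This happens at most $4\epsilon^{-4}$ times, so the total increase of $t$ is at most $4/(\epsilon^8m)$.

Second, with $g=g_i$ and $Y=g^\top W^2g/\operatorname{Tr}W^2$, decrease $t$ by
$$x_i=\frac{(1-\epsilon)^2}{(2-\delta+\epsilon)m}\,\min(Y,1/\epsilon)\,\mathbf 1\{g^\top Wg\le\operatorname{Tr}W+\epsilon m\},$$
and add $gg^\top/\kappa$ to $B_{i-1}$. As $x_i\|W\|_{\rm op}\le\epsilon$, the matrix $W'=(W^{-1}-x_i)^{-1}$ commutes with $W$ and satisfies $W\preceq W'\preceq W/(1-\epsilon)$. If $x_i>0$, then
$$\operatorname{Tr}W'-\operatorname{Tr}W\le\frac{x_i\operatorname{Tr}W^2}{1-\epsilon}\le\frac{(1-\epsilon)g^\top W^2g}{(2-\delta+\epsilon)m}\le\frac{g^\top W'^2g}{\kappa+g^\top W'g}.$$
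The last expression is the decrease in trace caused by the rank-one update. So the trace does not increase.

By (5), $\mathbb E_{i-1}Y=1$ and $\mathbb E_{i-1}Y^2\le C$. The indicator vanishes with conditional probability at most $C\operatorname{Tr}W^2/(\epsilon m)^2\le C\epsilon^2$. Using $\min(Y,1/\epsilon)\ge Y-\epsilon Y^2$ and Cauchy–Schwarz, we get
$$m\,\mathbb E_{i-1}x_i\ge\frac{1-C\epsilon}{2-\delta}\ge\frac12+\frac\delta4,$$
provided $\epsilon$ is small in terms of $\mathsf C_x,\delta$.

Since $0\le x_i\le1/(\epsilon m)$, Azuma's inequality shows that, with probability at least $1-Ce^{-cm}$, the shift after every step $i$ satisfies
$$t_i\le\frac12-\frac im\Big(\frac12+\frac\delta4\Big)+\frac\delta8 .$$
On this event $(M_i^\circ)^{-1}=B_i+1-i/m\succeq(1-i/m-t_i)I\succeq(\delta/8)I$. ∎

## C Derivation of the examples and rates

### C.1 Proof of Corollary 3.3

The upper bound follows from Theorem 3.1(a) and (4). For the converse, take $\sigma=0$, $\beta=e_1$ and $k=\lceil p/\mathsf C\rceil$, so that $\mathcal E_{\mathsf C}\asymp n^{-1/2}+k^{-1/2}$. Let $c_0$ be a small absolute constant.

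Suppose first that $k\le c_0(n\wedge p)$. Take $\Sigma=\operatorname{diag}(\mathsf C-1,I_k)$, and choose $\lambda$ in (2) so that $\nu_2=1$. Then $d_1\le k+1\le(n\wedge p)/2$, $d_1\le2d_2$, and
$$|\theta|^2=\mathsf C^{-2},\qquad b=\frac{\mathsf C-1}{\mathsf C^2},\qquad a\le\frac k2,\qquad\operatorname{Tr}\Gamma^2\ge\frac k{16}.$$
Hence $\mathsf C_\beta=\mathsf C$, $\mathsf R\le4k/(\mathsf Cp)$ and $\mathsf S\ge\sqrt k/(8\mathsf Cp)$. So $\mathsf S/\mathsf R\ge1/(32\sqrt k)\ge C_0\mathcal E$, and Theorem 3.1(b) gives the claim.

Otherwise $\mathcal E_{\mathsf C}\le C\mathcal E$. Take $d=1$, $\Sigma=1$ and $\lambda=n$. For large $n,p$ we have $1\le\nu_2\le2$, so $\mathsf C_\beta\le2$, $d_1/d_2\le3$ and $\mathsf R\asymp1$. Here
$$\mathcal R=\big(1+\hat C\,G^\top G/n\big)^{-2}.$$
By the central limit theorem and the delta method, $(\mathcal R-1/4)/\sqrt{1/n+1/p}\Rightarrow\mathcal N(0,1/8)$ as $n\wedge p\to\infty$. This gives the claim. ∎

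*Remark.* For non-Gaussian weights, $\mathsf R$ can have the wrong order of magnitude. In the first example let $\mathsf C/p\to\infty$, so that $k=1$, and let $\phi$ be uniform on $\{\pm\sqrt2e_1,\pm\sqrt2e_2\}$. Assumption 1 holds and $\hat C$ is diagonal. Thus $\mathcal Q=-ab/p+O(\mathsf C^{-2})$, while $\mathsf R\sim ab/p$. Theorem 3.2(a) gives $\mathcal R/\mathsf R\to0$ in probability as $n,p\to\infty$. In particular, Theorem 3.1(b) does not hold under Assumption 1 alone.

### C.2 Proof of Corollary 3.4

By (2), $\nu_2\ge\lambda/n=2^{-3j}$. Hence $d_1=O(j)$, and (2) then gives $\nu_2\sim2^{-3j}$. It follows that $\Gamma_{3j+i,3j+i}\to2^i/(1+2^i)^2$ in $\ell_1(\mathbb Z)$, with missing entries set to zero. Moreover,
$$ab/p\asymp n^{-5/6},\qquad|\theta|^2=O(1/n),\qquad\Upsilon=O(j/n).$$
So $\mathsf R\sim ab/p$ and $\mathsf S\asymp\mathsf R$, and Theorem 3.2(b) applies. The part of $\mathcal Q_G$ linear in $h$ is $o_{\mathbb P}(\mathsf R)$. Therefore
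$$1+\mathcal Q_G/\mathsf R=a^{-1}\sum_k\Gamma_{kk}h_k^2+o_{\mathbb P}(1),$$
which has the stated limit. ∎

### C.3 Proofs of Theorem 4.1 and Corollary 4.2

Constants here may also depend on $\alpha,r,q,\ell,\sigma$.

**The fixed point.** Equation (2) gives $\nu_2\ge n^{-\ell}$ and $d_1<n\wedge p$. It also implies that either $\nu_2\le4n^{-\ell}$ or $d_1\ge(n\wedge p)/2$. Put $k_*=\nu_2^{-1/\alpha}$. Splitting sums at $k_*$ gives
$$d_1\asymp d_2\asymp a\asymp\operatorname{Tr}\Gamma^2\asymp n\Upsilon\asymp k_*\asymp n^s .$$

**Assumption 2.** Since $a\asymp d_1$, we have $d_2\le(1-c)p$. For $\Upsilon$ there are three cases:

- If $s<1$, then $\Upsilon\to0$.
- If $q>1$, then (3) gives $n\Upsilon\le d_1-a/2\le(1-c)n$.
- If $q=1$ and $\ell=\alpha$, then (2) gives $(1-d_1/n)^2\ge c$, and $\Upsilon\le d_1/n$.

These cover every point outside the excluded ray.

**The exponents.** For $i\in\{0,1\}$ and $j\in\{1,2,3\}$, splitting at $k_*$ also gives
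$$\sum_k\beta_k^2H_{kk}^i(1-H_{kk})^j\asymp\nu_2^j\sum_{k\le k_*}k^{-1+\alpha(j-2r)}+k_*^{-2\alpha r}\asymp\nu_2^{2r\wedge j}.$$
Thus $b\asymp\nu_2^{2r\wedge1}$, $|\theta|^2\asymp\nu_2^{2r\wedge2}$ and $\langle\theta,\Gamma\theta\rangle\asymp\nu_2^{2r\wedge3}$. Substituting into Definitions 1 and 2 gives $\gamma$ and $\gamma_{\mathsf S}$.

By (4), $\mathsf S/\mathsf R\le Cn^{-s/2}$. For $r<1/2$ the ratio $\mathsf C_\beta$ is bounded, so also $\mathsf S/\mathsf R\le Cp^{-1/2}$. Theorem 3.1(a) now proves convergence in probability and part (a).

**The central limit theorem.** In case (b), these two bounds force $s<1\wedge q$ and $r>1/2$. Hence $d_2/p\to0$, $\Upsilon\to0$ and $|\Sigma^{-1/2}\beta|<\infty$, so Theorem 3.2(b) applies.

The variable $\mathcal Q_G$ is a sum of independent terms $\mu_kh_k+\lambda_k(h_k^2-1)$, where $\lambda_k=b\Gamma_{kk}/p$ and $\sum_k(\mu_k^2+2\lambda_k^2)=\mathsf S^2$. Its cumulant of order $j\ge3$ is at most $C_j(\max_k\lambda_k)^{j-2}\mathsf S^2$ in absolute value. Since
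$$\max_k\lambda_k/\mathsf S\le\|\Gamma\|_{\rm op}/\|\Gamma\|_F\to0,$$
we obtain $\mathcal Q_G/\mathsf S\Rightarrow\mathcal N(0,1)$. The limit is continuous, so $\mathcal R$ lies in any deterministic interval of length $o(\mathsf S)$ with probability tending to zero. This proves part (b).

**The optimal point.** At $(\ell_\star,q_\star)$ we have $s=1/(2\alpha\bar r+1)$ and
$$q_\star=1-\alpha s=s\big(1+\alpha(2\bar r-1)\big)\in(s,1).$$
Substitution gives $\gamma=1-s$ and $\gamma_{\mathsf S}=1-s/2$. Thus $\gamma_{\mathsf S}-\gamma=s/2<q_\star/2$, which proves Corollary 4.2. ∎
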